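# Manipulability of First-Price Auctions in Equilibrium and the Ex-Ante Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Brustle, Dütting and Sivan asked when a bidder who learns the other bids has little to gain in a large first-price auction, and they left matroid constraints open. We answer an equilibrium version of their question, market by market. We allow any matroid, independent and possibly non-identical values with finite means, and any Bayes-Nash equilibrium without overbidding.

Let $\mu$ be the bidders' total gain from rebidding in hindsight, as a share of the welfare of the ex-ante relaxation. Let $\Gamma$ be the relative gap between that relaxation and the optimal welfare. If the value densities are nonincreasing on $(0,\infty)$, we prove that

$$\Gamma\le\mu\le 37\sqrt{\Gamma},$$

and both exponents are optimal. If the densities are nonincreasing only up to a fixed factor, it remains true that $\mu\to0$ if and only if $\Gamma\to0$.

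For nonincreasing densities we deduce a tight $O(1/\sqrt k)$ bound for $k$ units, phase transitions for i.i.d. bidders on $G(n,p)$, and approximate revenue equivalence with VCG when $\Gamma$ is small.

## 1 Introduction

A first-price auction can leave its participants wishing they had bid differently. A winner may find that a lower bid would have won, and a loser may find that she could have won at a profit. When the auction is repeated, bidders act on both discoveries. These two moves make up the bidding cycles that Edelman and Ostrovsky [EO07] documented in early search advertising.

Brustle, Dütting and Sivan [BDS22] asked whether a large market removes this problem. They studied $k$ identical units and i.i.d. values, and measured how far a winner can lower her price when everyone starts from truthful bids. They found that the answer depends on the tail of the distribution and on the growth of $k$. They proposed matroids, and the random graph $G(n,p)$ in particular, as the next cases to understand.

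We ask the question at equilibrium bids. Once bidders differ, either in their distributions or in their positions in the matroid, equilibria generally have no closed form. We show that their manipulability can nevertheless be estimated from a quantity that involves no strategic behavior.

### 1.1 Our Approach

Bidder $i$ has value $v_i$ and bids $b_i\le v_i$. The auction serves a feasible set $G$ of maximum total bid, and winners pay their bids. Let $t_i$ be the *threshold* that $i$ must beat, given the other bids. Knowing $t_i$, she could obtain utility arbitrarily close to $(v_i-t_i)^+$. The total gain from hindsight is therefore

$$\mathrm{Gain}=\mathbb E\Big[\sum_{i\in G}(b_i-t_i)+\sum_{i\notin G}(v_i-t_i)^+\Big].$$

For a weight vector $a$, let $h(a)$ be the largest weight of a feasible set. The optimal welfare is $\mathrm{OPT}=\mathbb E\,h(v)$. The *ex-ante relaxation* requires feasibility only on average. In dual form, its value is

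$$\mathrm{EX}=\min_{\pi\ge0}\Big\{h(\pi)+\sum_i\mathbb E(v_i-\pi_i)^+\Big\}\ \ge\ \mathrm{OPT}.\tag{1}$$

Fix a minimizer $\pi$, whose entries we call the *ex-ante prices*, and put

$$S=\sum_i\mathbb E(v_i-\pi_i)^+,\qquad \Delta=\mathrm{EX}-\mathrm{OPT},\qquad \Gamma=\frac{\Delta}{\mathrm{EX}},\qquad \mu=\frac{\mathrm{Gain}}{\mathrm{EX}}.$$

We call $\Gamma$ the *ex-ante gap* of the market and $\mu$ the *manipulability* of the equilibrium.

**Example 1.1 (One item).** Two bidders with values uniform on $[0,1]$ bid half their values. In expectation, the winner could save $1/6$ and the loser could gain $1/12$, so $\mathrm{Gain}=1/4$. Both ex-ante prices are $1/2$, and $\Delta=3/4-2/3=1/12$.

### 1.2 Discussion

1) *How does this relate to the relative price change?* The metric of [BDS22] is the largest value of $1-t_i/b_i$ over the winners, evaluated at $b=v$. The first sum in Gain weights these same ratios by payments. We add over bidders because a matroid can contain many submarkets, and a maximum reports only the worst of them. Our upper bounds apply to the winners' savings in particular. Our lower bound also counts the losers' gains.

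2) *Does equilibrium change the answer?* It does, even for the original metric. Proposition 6.1 of [BDS22] asserts that truthful and equilibrium bids give the same limit. This fails when $k$ grows. With exponential values and $k=\lceil\sqrt n\rceil$, the limits are $1/2$ and $0$ respectively (Section 5.1).

3) *Why restrict the densities?* If no values lie just below the market price, a small drop in attendance can make thresholds collapse. Example 5.1 shows that $\mu$ can then stay constant while $\Gamma\to0$. We exclude this by requiring densities to be *$\rho$-decreasing*: $f(v')\le\rho f(v)$ whenever $0<v<v'$. When $\rho=1$ we say *decreasing*.

### 1.3 Our Results

Table 1 lists the bounds. Each holds in every equilibrium without overbidding, for independent values with finite means.

| Feasibility | Distributions | Manipulability |
|---|---|---|
| any matroid | arbitrary | $\mu\ge\Gamma$ |
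| any matroid | decreasing densities | $\mu\le37\sqrt\Gamma$ |
| any matroid | $\rho$-decreasing densities | $\mu\le22\rho^2\,\Gamma^{1/(4\rho)}$ |
| $k$ units, any number of bidders | decreasing densities | $\mu=O(1/\sqrt k)$ |

*Table 1: Manipulability in equilibrium. The first, second and fourth rows are tight up to constants.*

The main consequence is a characterization. **For fixed $\rho$, manipulability vanishes along a sequence of matroid markets if and only if the ex-ante gap does.** In particular, the choice of equilibrium does not matter.

For $G(n,p)$ with i.i.d. values and a decreasing density, manipulability vanishes when $np\le1$, but not when $np$ tends to a constant above $1$. As $np\to\infty$ it vanishes again under a monotone hazard rate (MHR), and persists under Pareto tails.

For decreasing densities, equilibrium welfare, revenue and utilities are within $O(\sqrt\Gamma)\,\mathrm{EX}$ of their VCG counterparts. We also give a welfare guarantee for arbitrary distributions in terms of the correlation gap of the matroid.

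The main difficulty is to rule out self-sustaining low bids, where bidders shade because their thresholds are low and thereby keep the thresholds of others low. The envelope formula prevents this. If high types of a bidder can win cheaply, then her low types also win often, and the matroid has too little room for those extra winners.

**Probabilistic participation.** Each bidder may be absent independently, with her own probability. The general bounds do not depend on these probabilities.

### 1.4 Related Work

**Measures of manipulability.** The relative price change originates with Lavi, Sattath and Zohar [LSZ19]. The two parts of Gain are the winner's and loser's regret of Engelbrecht-Wiggans [EW89]. Kalai [K04] proved hindsight stability for large games under continuity and anonymity assumptions that these auctions do not satisfy.

**Equilibria of first-price auctions.** On matroids, equilibria obtain a $1-1/e$ share of the optimal welfare [ST13, HHT14]. For one item the tight share is $1-1/e^2$ [JL23]. Swinkels [S99, S01] proved asymptotic efficiency in large markets for identical units.

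The closest recent work is by Hartline, Shah and vonAllmen [HSV26]. For $k$ units and bounded values with a uniform density lower bound, they show that the critical bid concentrates and that efficiency tends to one. They also treat approximate equilibria, which we do not. Our bounds are non-asymptotic, apply to all matroids, and give a condition that is necessary as well as sufficient.

**The ex-ante relaxation.** This relaxation and the correlation gap are standard tools for analyzing posted prices [Y11, A14]. Here we use them to control equilibria of an auction that is given no information about the distributions.

### 1.5 Open Questions

We do not know whether the exponent in the third row of Table 1 must deteriorate with $\rho$. We also do not know whether the winners' savings alone are bounded below by a power of $\Gamma$. Position auctions, the setting of [EO07], are a natural next case.

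## 2 Preliminaries

**Setting.** The feasible sets form a loopless matroid on a finite set of bidders, with rank function $r$ and independent-set polytope $P$. The function $h$ is convex and nondecreasing, and the greedy algorithm gives

$$h(a)=\int_0^\infty r(\{i:a_i>s\})\,ds.\tag{2}$$

Values are independent and nonnegative with finite means, and $\mathrm{OPT}>0$. A bidder with value $0$ is absent and never wins. The winning set $G$ is a maximum-bid basis of the present bidders, with any fixed, possibly random, tie-breaking rule.

An *equilibrium* is a possibly mixed Bayes-Nash equilibrium with $b_i\le v_i$. One exists whenever there are no atoms on $(0,\infty)$ (Appendix A). We write $W$ and $\mathrm{Rev}$ for its expected welfare and revenue. The symbols $\wedge$ and $\vee$ denote minimum and maximum, coordinatewise for vectors.

**Distributions.** Density assumptions concern $(0,\infty)$ only, so an atom at $0$ is always allowed. Uniform distributions on $[0,m]$, exponential distributions and Pareto distributions shifted to start at $0$ have decreasing densities. Any density bounded above and away from zero on its support $[0,m]$ is $\rho$-decreasing for some $\rho\ge1$.

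**Thresholds.** For $s\ge0$ let $B_s=\{i:b_i>s\}$. Then $G\cap B_s$ is a basis of $B_s$. The threshold $t_i\ge0$ is defined by

$$t_i\le s\iff i\notin\operatorname{span}(B_s\setminus\{i\}).\tag{3}$$

Bidder $i$ wins if $b_i>t_i$ and loses if $b_i<t_i$. Her threshold is independent of $(v_i,b_i)$. Put $T_i(s)=\Pr[t_i\le s]$.

**Best responses.** A bid of $s$ wins with probability at most $T_i(s)$, and any higher bid wins with at least that probability. So the equilibrium utility of type $v$ is

$$u_i(v)=\max_{0\le s\le v}(v-s)T_i(s),$$

and $b_i$ almost surely attains this maximum. We call the maximizers *optimal bids*.

The function $u_i$ is convex with $u_i(0)=0$. If $b$ is optimal for $v$, then $T_i(b)$ is a subgradient at $v$. Hence $x_i=u_i'$ satisfies $x_i(v)=T_i(b)\le T_i(v)$ for almost every $v$. We set $x_i(0)=0$.

If there are no atoms on $(0,\infty)$, then $x_i(v_i)$ is almost surely the conditional probability of winning. When $b_i<v_i$, this holds because the bidder's utility equals $u_i(v_i)$. When $b_i=v_i>0$, it holds because a tie has probability zero.

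We also use monotonicity of bids:

**(M)** If $b$ is optimal for $v$ and $T_i(b)>0$, then every optimal bid $b'$ of a type $v'>v$ satisfies $b'\ge b$.

Indeed, $T_i(b')\ge T_i(b)$ by convexity, so $b'<b$ would make $b'$ strictly better than $b$ for $v$. It follows that whenever $T_i(s)>0$ there is a *cutoff* $\theta\in[s,\infty]$ such that types below $\theta$ bid at most $s$ and types above $\theta$ bid more.

**Ex-ante prices.** Suppose there are no atoms on $(0,\infty)$, and let $q_i=\Pr[v_i>\pi_i]$. The first-order conditions for (1) say that $\pi$ is a minimizer exactly when

$$q\in P\quad\text{and}\quad \pi\cdot q=h(\pi).\tag{4}$$

Since $h(v)\le h(\pi\vee v)$ and $h(v)\le h(\pi\wedge v)+\sum_i(v_i-\pi_i)^+$, we have

$$h(\pi)+S-\mathbb E\,h(\pi\vee v)\le\Delta,\qquad h(\pi)-\mathbb E\,h(\pi\wedge v)\le\Delta.\tag{5}$$

### 2.1 General approach and mixtures of uniform distributions

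We compare each bidder with a buyer who faces the fixed price $\pi_i$. For $v\ge\pi_i$, let

$$\tilde u_i(v)=\max_{\pi_i\le c\le v}(v-c)T_i(c),\qquad \ell_i(v)=v-\pi_i-\tilde u_i(v),$$

and put $\ell_i(v)=0$ for $v<\pi_i$. We call $\ell_i$ the *shortfall*. It is nondecreasing and Lipschitz. The *windfall* is $w_i(v)=\int_0^{v\wedge\pi_i}T_i$. Since $\mathbb E(v-t_i)^+=\int_0^vT_i$,

$$(v-\pi_i)^+-\ell_i(v)\ \le\ u_i(v)\ \le\ \mathbb E(v-t_i)^+\ \le\ (v-\pi_i)^++w_i(v).\tag{6}$$

Gain is the expected difference of the two middle terms, summed over bidders. So it suffices to bound shortfalls and windfalls.

For this we use Khinchin's classical representation of a nonincreasing density as a mixture of uniform ones. If $f_i$ is $\rho$-decreasing, then $\underline f_i(v)=\inf_{0<s\le v}f_i(s)$ is nonincreasing and $\underline f_i\le f_i\le\rho\underline f_i$. Choose a measure $\nu_i$ with $\underline f_i(v)=\nu_i((v,\infty))$ almost everywhere. For $g\ge0$ with $g(0)=0$, Fubini's theorem gives

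$$\int\Big(\int_0^m g\Big)d\nu_i(m)\ \le\ \mathbb E\,g(v_i)\ \le\ \rho\int\Big(\int_0^m g\Big)d\nu_i(m).\tag{7}$$

In particular,

$$\sum_i\int\big((m-\pi_i)^+\big)^2\,d\nu_i(m)\le2S.\tag{8}$$

## 3 Warmup: A large gap forces manipulability

The lower bound follows from the revenue covering property of Hartline, Hoy and Taggart [HHT14].

**Theorem 3.1.** *For arbitrary distributions, every equilibrium satisfies $\mathrm{Gain}\ge\Delta+(\mathrm{OPT}-W)$. In particular, $\mu\ge\Gamma$.*

*Proof.* By (3), $\{i:t_i>s\}\subseteq\operatorname{span}(B_s)$. So (2) gives $h(t)\le h(b)$, which is revenue covering. Use the prices $\mathbb Et_i$ in (1) and apply Jensen's inequality:

$$\mathrm{EX}\le h(\mathbb Et)+\sum_i\mathbb E(v_i-\mathbb Et_i)^+\le\mathrm{Rev}+\sum_i\mathbb E(v_i-t_i)^+=W+\mathrm{Gain}.\qquad\blacksquare$$

## 4 Ex-ante prices and their relation to manipulability

Throughout this section the densities are $\rho$-decreasing and an equilibrium is fixed. Put $A_s=\{i:\pi_i>s\}$. We drop the subscript $i$ in arguments about one bidder.

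We first bound the effect of thresholds above the ex-ante prices.

**Lemma 4.1.** $\sum_i\mathbb E\,\ell_i(v_i)\le\rho\sqrt{8\Delta S}$.

*Proof.* Let $V_s=\{i:v_i>s\}$, which contains $B_s$. Call $i\in V_s\setminus A_s$ *blocked* at level $s$ if either

- $b_i>s$ and $i$ loses, or
- $b_i\le s<t_i$.

Every blocked bidder is spanned by $G\cap B_s$, which contains no blocked bidder. Deleting the blocked bidders therefore does not lower the rank of $A_s\cup V_s$. So their number is at most $r(A_s)+|V_s\setminus A_s|-r(A_s\cup V_s)$.

For $v>\pi_i$ define

$$\zeta_i(v,b)=(1-T_i(b))(b-\pi_i)^++\int_{b\vee\pi_i}^v(1-T_i),$$

and let $\zeta_i=0$ otherwise. Integrate the count over $s$, take expectations, and use (2) and (5). This gives

$$\sum_i\mathbb E\,\zeta_i(v_i,b_i)\le\Delta.\tag{9}$$

Now fix a bidder, a type $v>\pi$ at which $\ell$ is differentiable, and an optimal bid $b$. Let $c$ attain $\tilde u(v)$, choosing $c=b$ if $b\ge\pi$. Put $y=1-T(c)$. Then

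$$\ell'(v)=y,\qquad \ell(v)=(c-\pi)+y(v-c),\qquad \zeta(v,b)\ge y(c-\pi)+\int_c^v(1-T).$$

The last relation is an equality if $b\ge\pi$. Otherwise it holds because $1-T\ge y$ on $[\pi,c]$.

For $c\le s<v-\tilde u(v)$ we have $T(s)\le\tilde u(v)/(v-s)$, and hence

$$1-T(s)\ge\frac{v-\tilde u(v)-s}{v-c}.$$

This range of $s$ has length $y(v-c)$. So $\int_c^v(1-T)\ge y^2(v-c)/2$, and therefore $\ell(v)\ell'(v)\le2\zeta(v,b)$.

Since $\ell(m)^2=2\int_0^m\ell\ell'$, inequalities (7) and (9) give $\sum_i\int\ell_i(m)^2\,d\nu_i\le4\Delta$. Also $\int_0^m\ell\le(m-\pi)^+\ell(m)$. By (7), (8) and Cauchy-Schwarz, the total expected shortfall is at most $\rho\sqrt{2S\cdot4\Delta}$. $\blacksquare$

Next we reduce the windfalls to the utility of types that would not buy at the ex-ante prices:

$$J=\sum_i\mathbb E\big[u_i(v_i)\mathbf 1\{v_i<\pi_i\}\big].$$

**Lemma 4.2.** $\sum_i\mathbb E\,w_i(v_i)\le4\rho\,(J+\sqrt{SJ})$.

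*Proof.* Fix a bidder and $m>0$. Put $d=m\wedge\pi$ and $j(m)=\int_0^du$. We use $u(v)\ge(v-s)T(s)$ twice. First,

$$\int_0^dw=\int_0^d(d-s)T(s)\,ds\le2\int_0^du\Big(\frac{s+d}2\Big)ds\le4j(m).$$

Second, $j(m)\ge T(s)(d-s)^2/2$ for $s<d$, so

$$w(d)\le\int_0^\infty\min\{1,2j(m)/z^2\}\,dz=\sqrt{8j(m)}.$$

Hence $\int_0^mw\le4j(m)+(m-\pi)^+\sqrt{8j(m)}$. By (7), $\sum_i\int j_i\,d\nu_i\le J$. The lemma follows from (7), (8) and Cauchy-Schwarz. $\blacksquare$

It remains to bound $J$. The following claim limits the number of winners with low bids. For $s,c\ge0$ put

$$N_i(s,c)=\mathbb E\Big[\mathbf 1\{b_i\le s\}\big(x_i(v_i)-T_i(s)\mathbf 1\{v_i>c\}\big)\Big].$$

**Claim 4.1.** *Fix a set $A$ of bidders, a level $s\ge0$ and numbers $c_i\ge0$. With $Y=\{i\in A:v_i>c_i\}$,*

$$\sum_{i\in A}N_i(s,c_i)\le r(A)-\mathbb E\,r(Y).$$

*Proof.* Write $B=B_s$. The set $G$ is independent and contains a basis of $B$. Together with submodularity and (3), this gives

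$$\begin{aligned}|(G\cap A)\setminus B|&\le r(A\cup B)-r(B)\\&\le r(A)-r(Y)+r(Y\cup B)-r(B)\\&\le r(A)-r(Y)+|\{i\in Y\setminus B:t_i\le s\}|.\end{aligned}$$

Take expectations, using that $t_i$ is independent of $(v_i,b_i)$. $\blacksquare$

**Lemma 4.3.** *If $\rho=1$, then $J\le6\Delta$.*

*Proof.* Apply Claim 4.1 with $A=A_s$ and $c_i=(s+\pi_i)/2$. Then $Y=\{i:a_i>s\}$, where $a_i=\pi_i-2(\pi_i-v_i)^+$. The vector $\pi\wedge v$ is the midpoint of $\pi$ and $a$. So (2), convexity of $h$ and (5) give

$$\sum_i\int_0^{\pi_i}N_i\Big(s,\frac{s+\pi_i}2\Big)ds\le h(\pi)-\mathbb E\,h(a)\le2\big(h(\pi)-\mathbb E\,h(\pi\wedge v)\big)\le2\Delta.\tag{10}$$

We now bound the left side from below. Fix a bidder and $s<\pi$, and put $c=(s+\pi)/2$. Suppose that $T(s)>0$, and let $\theta\ge s$ be the cutoff for level $s$. Since (7) is an equality for $\rho=1$,

$$N(s,c)=\int\big[u(\theta\wedge m)-T(s)\,((\theta\wedge m)-c)^+\big]\,d\nu(m).$$

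There are two cases for the bracket.

- If $\theta\wedge m\le c$, it equals $u(\theta\wedge m)$. This is nonnegative, and it is at least $u(s)$ when $m>s$.
- If $\theta\wedge m>c$, use $u(\theta\wedge m)\ge((\theta\wedge m)-s)T(s)$. The bracket is then at least $(\pi-s)T(s)/2$.

Since $T\ge x$ almost everywhere, for almost every $s<\pi$ we get

$$N(s,c)\ge\int_{m>s}\min\Big\{u(s),\ \frac{(m\wedge\pi)-s}{2}\,x(s)\Big\}\,d\nu(m).\tag{11}$$

This also holds when $T(s)=0$, as the left side is then nonnegative and the right side is zero.

Finally, for every $d>0$,

$$\int_0^d\min\Big\{u(s),\frac{d-s}2\,u'(s)\Big\}ds\ge\frac13\int_0^du.\tag{12}$$

For a hinge $u(s)=(s-z)^+$ with $0\le z<d$, both sides equal $(d-z)^2/6$. Our $u$ is a nonnegative mixture of hinges, and a minimum of integrals is at least the integral of the minimum. This proves (12).

Integrate (11) over $s$ and apply (12) with $d=m\wedge\pi$. The left side of (10) is then at least $J/3$. $\blacksquare$

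When $\rho>1$, the terms $N_i$ can be negative. We handle this by averaging over bid levels, with more weight on the low ones.

**Lemma 4.4.** *For every $\rho\ge1$, $J\le3\rho\,\Gamma^{1/(2\rho)}\,\mathrm{EX}$.*

*Proof.* Fix $\sigma>0$ at which every $u_i$ is differentiable. Let $\bar N_i(\sigma)$ be the average of $N_i(s,\sigma)$ over $s\in(0,\sigma)$ under the probability density

$$(2\rho-1)(\sigma-s)^{2\rho-2}/\sigma^{2\rho-1}.$$

Claim 4.1, with $A=A_\sigma$ and $c_i=\sigma$, gives

$$\sum_{i\in A_\sigma}\bar N_i(\sigma)\le r(A_\sigma)-\mathbb E\,r(\{i:\pi_i\wedge v_i>\sigma\}).\tag{13}$$

For one bidder, write

$$N(s,\sigma)=\mathbb E\big[x(v)\mathbf 1\{b\le s,\,v\le\sigma\}\big]-\mathbb E\big[(T(s)-x(v))\mathbf 1\{b\le s,\,v>\sigma\}\big].$$

Both integrands are nonnegative. If $u(\sigma)=0$, then $T(s)=0$ for all $s<\sigma$, so $\bar N(\sigma)\ge0$.

Otherwise type $\sigma$ has a unique optimal bid $\beta=\sigma-u(\sigma)/u'(\sigma)$, and $T(\beta)>0$. For $s<\beta$, the second expectation vanishes by (M), so $N(s,\sigma)\ge0$.

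For $\beta\le s<\sigma$, (M) shows that the cutoff satisfies $\theta\ge\sigma$. Bound the first expectation from below and the second from above by (7). Components with $m\le\sigma$ contribute a nonnegative amount. A component with $m>\sigma$ contributes $u(\sigma)$, minus $\rho$ times

$$\int_\sigma^{\theta\wedge m}(T(s)-x(v))\,dv\le u(\sigma)-(\sigma-s)T(s)\le(s-\beta)T(\beta).$$

The first inequality again uses $u(\theta\wedge m)\ge((\theta\wedge m)-s)T(s)$. Thus, for almost every $\sigma$,

$$N(s,\sigma)\ge\underline f(\sigma)\,T(\beta)\big[(\sigma-\beta)-\rho(s-\beta)\big].$$

Under the averaging density, the event $s\ge\beta$ has probability $(1-\beta/\sigma)^{2\rho-1}$. Given this event, $s-\beta$ has mean $(\sigma-\beta)/(2\rho)$. Hence

$$\bar N(\sigma)\ge\frac1{2\rho}\,f(\sigma)\,u(\sigma)\,(1-\beta/\sigma)^{2\rho-1}.$$

Insert this into (13), integrate over $\sigma$, and use (5):

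$$\sum_i\mathbb E\big[u_i(v_i)(1-b_i/v_i)^{2\rho-1}\mathbf 1\{0<v_i<\pi_i\}\big]\le2\rho\Delta.$$

For any $\delta>0$, types with $1-b_i/v_i\ge\delta$ therefore contribute at most $2\rho\,\delta^{1-2\rho}\Delta$ to $J$. The other types have $u_i(v_i)\le\delta v_ix_i(v_i)$, so they contribute at most $\delta W\le\delta\,\mathrm{EX}$. Take $\delta=\Gamma^{1/(2\rho)}$, or let $\delta\to0$ if $\Gamma=0$. $\blacksquare$

**Theorem 4.1.** *Consider any matroid, independent values with finite means, and any equilibrium without overbidding.*

*(a) If the densities are decreasing, then*

$$\Delta\le\mathrm{Gain}\le24\Delta+13\sqrt{\Delta S},\qquad\text{and hence}\qquad\Gamma\le\mu\le37\sqrt\Gamma.$$

*(b) If the densities are $\rho$-decreasing, then $\Gamma\le\mu\le22\rho^2\,\Gamma^{1/(4\rho)}$.*

*In particular, along any sequence of such markets and equilibria with $\rho$ fixed, $\mu\to0$ if and only if $\Gamma\to0$.*

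*Proof.* The lower bounds are Theorem 3.1. By (6) and Lemmas 4.1 and 4.2,

$$\mathrm{Gain}\le\rho\big(4J+4\sqrt{SJ}+\sqrt{8\Delta S}\big).$$

Recall that $S\le\mathrm{EX}$ and $\Gamma\le1$. For (a), apply Lemma 4.3 and $4\sqrt6+\sqrt8<13$. For (b), apply Lemma 4.4 and $12+4\sqrt3+\sqrt8<22$. $\blacksquare$

## 5 Identical units, random graphs and matroid unions

Theorem 4.1 reduces questions about equilibria to estimates of $\Delta$. We carry these out in three settings.

### 5.1 Identical units

**Theorem 5.1.** *With $k$ units and any number of bidders with decreasing densities, $\Delta\le6S/k$. Hence every equilibrium has $\mathrm{Gain}=O(S/\sqrt k)$ and $\mu=O(1/\sqrt k)$, with absolute constants.*

*Proof.* Let $K_s$ be the number of values above $s$. Its mean $Q(s)$ is convex in $s$. By (4), we may use a common price $\pi$ with $Q(\pi)=k$, or $\pi=0$ if $Q(0)\le k$. Then $S=\int_\pi^\infty Q$ and

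$$\Delta=\int_0^\infty\big[\min\{Q(s),k\}-\mathbb E\min\{K_s,k\}\big]ds\le\int_0^\infty\omega(Q(s))\,ds,$$

where $\omega(\lambda)=\min\{\lambda,k\}-\mathbb E\min\{\mathrm{Poi}(\lambda),k\}$. The inequality holds because a sum of independent Bernoulli variables is dominated in convex order by the Poisson variable of the same mean.

For $\lambda\le k/2$, Chebyshev's inequality gives $\omega'(\lambda)=\Pr[\mathrm{Poi}(\lambda)\ge k]\le2/k$. So the levels with $Q(s)\le k/2$ contribute at most $2S/k$.

The other levels, if any, form an interval $[0,s_0)$ with $Q(s_0)=k/2$ and $s_0\ge\pi$. The area under a tangent at $s_0$ gives $S\ge k^2/(8|Q'(s_0+)|)$. By convexity, $|Q'|\ge k^2/(8S)$ throughout this interval. Since $\int_0^\infty\Pr[\mathrm{Poi}(\lambda)<j]\,d\lambda=j$, we have

$$\int_0^\infty\omega=\sum_{j=1}^kj-\frac{k^2}2=\frac k2.$$

These levels therefore contribute at most $4S/k$. Theorem 4.1(a) completes the proof. $\blacksquare$

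**Tightness.** For i.i.d. bidders, let $Z$ be the $k$-th highest value among a bidder's rivals. The standard symmetric equilibrium is $\beta(v)=\mathbb E[Z\mid Z<v]$. In it, $t_i=\beta(Z)$ and $u_i(v)=\mathbb E(v-Z)^+$.

Take $2k$ bidders with values uniform on $[0,1]$. Then $\mathrm{EX}=3k/4$ and $\Delta=k/(8k+4)$, so $\Gamma=\Theta(1/k)$. Here $Z$ is $\mathrm{Beta}(k,k)$ and $\beta\le1/2$. Each bidder's expected gain is thus at least

$$\mathbb E\big[\mathbf 1\{v_i>Z\}(Z-\beta(Z))\big]\ge\mathbb E\big[(1-Z)(Z-\tfrac12)^+\big]=\Omega(1/\sqrt k).$$

So Theorem 5.1 and the upper bound in Theorem 4.1(a) are tight up to constants.

For the lower bound, add many uncontested bidders with uniform values to Example 1.1. This leaves Gain and $\Delta$ unchanged, so $\mu=3\Gamma$ while $\Gamma\to0$.

**The original metric.** Take $n$ bidders with mean-one exponential values and $k=\lceil\sqrt n\rceil$. Let $X_{(j)}$ be the $j$-th highest value. Then $X_{(k+1)}/X_{(1)}\to1/2$ in probability, so the truthful relative price change tends to $1/2$.

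In equilibrium $S=k$, so Theorem 5.1 bounds the winners' savings:

$$\mathrm{Rev}-k\,\mathbb E\beta(X_{(k+1)})=O(\sqrt k).$$

Revenue equivalence gives $\mathrm{Rev}=k\,\mathbb EX_{(k+1)}$, and every bid is at most $\mathbb EZ$. Both $\mathbb EX_{(k+1)}$ and $\mathbb EZ$ equal $\tfrac12\ln n+o(1)$. Hence $\mathbb E[\beta(X_{(k+1)})/\beta(X_{(1)})]\to1$, and the relative price change in equilibrium tends to $0$.

**Example 5.1 (A gap in the support).** Take $k$ units and $2k$ bidders. Each is present with probability $1/2$ and then has a value uniform on $[1,2]$. Zero prices show that $\Delta=O(\sqrt k)$, so $\Gamma\to0$.

Here $Z=0$ with probability $1/2$, and $Z\in[1,3/2]$ with probability $1/2-o(1)$. Types above $3/2$ therefore bid at least $1/2-o(1)$, although their threshold is zero half of the time. Thus $\mu=\Omega(1)$, and Theorem 4.1 needs some assumption on the distributions.

### 5.2 The random graph

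The bidders are now the edges of the complete graph on $n$ vertices, and the feasible sets are forests. Each bidder is present with probability $p=p(n)>0$. Present bidders have i.i.d. values from a fixed distribution $F$ on $(0,\infty)$ with a decreasing density and finite mean.

**Theorem 5.2.** *Along any sequence of equilibria, as $n\to\infty$:*

1. *If $\limsup np\le1$, then $\mu\to0$.*
2. *If $np\to d_0\in(1,\infty)$, then $\liminf\mu>0$.*
3. *If $np\to\infty$ and $F$ is MHR, then $\mu\to0$.*
4. *If $np\to\infty$ and $1-F(s)=(1+s)^{-\alpha}$ with $\alpha>1$, then $\liminf\mu>0$.*

*Proof.* By Theorem 4.1 it suffices to prove each statement for $\Gamma$. Put $d=np$, $c(s)=d(1-F(s))$ and $\psi(c)=\min\{c/2,1\}$. Let $(n-1)\varphi_n(c)$ be the expected rank of $G(n,c/n)$.

A uniform spanning tree has edge marginals $2/n$. So (4) holds for the common price with $c(\pi)=2$, or for $\pi=0$ if $d\le2$. Hence

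$$\mathrm{EX}=(n-1)\int_0^\infty\psi(c(s))\,ds,\qquad\mathrm{OPT}=(n-1)\int_0^\infty\varphi_n(c(s))\,ds.$$

By the component count of Erdős and Rényi [ER60], $\varphi_n$ converges pointwise to a continuous increasing function $\varphi$. It satisfies $\varphi=\psi$ on $[0,1]$, $\varphi<\psi$ on $(1,\infty)$, and $\varphi(c)\to1$ as $c\to\infty$.

Each $\varphi_n$ is concave and nondecreasing. So the ratio $\varphi_n/\psi\le1$ is monotone on either side of $c=2$. Its limit is continuous and tends to $1$ at both ends, so the convergence is uniform. Therefore

$$\Gamma=\frac{\int(\psi-\varphi)(c(s))\,ds}{\int\psi(c(s))\,ds}+o(1).$$

Statement 1 follows because $c(s)\le d$. Statement 2 follows by dominated convergence, since $d_0(1-F(s))>1$ for small $s$.

For statement 3, fix $K\ge2$ and define $s_K<s_1$ by $c(s_K)=K$ and $c(s_1)=1$. The fraction is at most $(s_1-s_K)/s_K+1-\varphi(K)$. The function $-\ln(1-F)$ is convex and vanishes at zero, so $s_K/s_1\ge\ln(d/K)/\ln d\to1$. Now let $K\to\infty$.

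For statement 4, substitute $1+s=d^{1/\alpha}z$. The fraction tends to

$$\int_0^\infty(\psi-\varphi)(z^{-\alpha})\,dz\Big/\int_0^\infty\psi(z^{-\alpha})\,dz>0.\qquad\blacksquare$$

### 5.3 Matroids with a small correlation gap

Let $R(q)$ be the expected rank of a set that contains each $i$ independently with probability $q_i$, and write $|q|=\sum_iq_i$. Let $\gamma$ be the least number such that $R(q)\ge(1-\gamma)|q|$ for all $q\in P$.

Every matroid has $\gamma\le1/e$ [CCPV11]. The union of $k$ copies of any matroid has $\gamma\le k^ke^{-k}/k!\le(2\pi k)^{-1/2}$ [CSZ24]. An example is a market with $k$ copies of each of many goods, where each bidder wants one copy from her own publicly known list of goods.

**Proposition 5.1.** *With decreasing densities, every equilibrium has $\mu\le37\sqrt\gamma$. On a $k$-fold matroid union, $\mu=O(k^{-1/4})$, whatever the size of the market.*

*Proof.* We recall the standard argument that $\Gamma\le\gamma$ (cf. [Y11]). Put $q^s_i=\Pr[v_i>s\vee\pi_i]$. By (4), $q^s\in P$ and $\mathrm{EX}=\int|q^s|\,ds$. So $\mathrm{OPT}\ge\int R(q^s)\,ds\ge(1-\gamma)\mathrm{EX}$. Apply Theorem 4.1(a). $\blacksquare$

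## 6 Extension to welfare and revenue

Revenue equivalence generally fails for asymmetric bidders. The ex-ante gap bounds the size of the failure. Let $u_i^*$ be the interim utility under VCG.

**Theorem 6.1.** *With decreasing densities, every equilibrium satisfies*

$$\mathrm{OPT}-W\le23\Delta+13\sqrt{\Delta S},\qquad\sum_i\mathbb E|u_i(v_i)-u_i^*(v_i)|\le24\Delta+15\sqrt{\Delta S}.$$

*Its revenue therefore differs from the VCG revenue by $O(\sqrt\Gamma)\,\mathrm{EX}$.*

*Proof.* The first bound combines Theorems 3.1 and 4.1(a).

Let $T_i^*$ be the threshold distribution under truthful bids, so that $u_i^*(v)=\int_0^vT_i^*$. Since $b\le v$, we have $T_i^*\le T_i$. With $\ell_i^*(v)=\int_{\pi_i}^{v\vee\pi_i}(1-T_i^*)$, it follows that

$$(v-\pi_i)^+-\ell_i^*(v)\le u_i^*(v)\le(v-\pi_i)^++w_i(v).$$

Together with (6), this gives $|u_i-u_i^*|\le w_i+\ell_i+\ell_i^*$.

The proof of (9) did not use equilibrium. For truthful bids it gives $\sum_i\mathbb E[(v_i-\pi_i)^+(1-T_i^*(v_i))]\le\Delta$. The integrand dominates $\ell_i^*(\ell_i^*)'$, so the last step of Lemma 4.1 yields $\sum_i\mathbb E\,\ell_i^*(v_i)\le2\sqrt{\Delta S}$. Adding the bounds of Lemmas 4.1–4.3 proves the second inequality. Revenue is welfare minus utility in both auctions. $\blacksquare$

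For welfare, a small $\gamma$ suffices with no assumption on densities. On $k$-fold unions, the next theorem gives efficiency $1-O(k^{-1/4})$.

**Theorem 6.2.** *For arbitrary independent values with finite means, every equilibrium has $W\ge(1-\sqrt\gamma)\,\mathrm{EX}$.*

*Proof.* Fix $\varepsilon\in(\sqrt\gamma,1)$ and let $c_i=\min\{s\ge0:T_i(s)\ge1-\varepsilon\}$. Then $u_i(v)\ge(1-\varepsilon)(v-c_i)^+$. By (1), it suffices to show that $\mathrm{Rev}\ge(1-\varepsilon)h(c)$.

Fix $s$. Put $A=\{i:c_i>s\}$, $a_i=\Pr[b_i>s]$ and $z_i=\Pr[b_i>s,\ i\in G]$. Then $z\in P$, $z\le a$, $R(a)=|z|$ and $\partial_iR(a)=T_i(s)$.

Choose a maximal $y\ge0$ supported on $A$ with $z+y\in P$. Every element of $A$ lies in a set whose rank constraint is tight at $z+y$. Unions of tight sets are tight, so $|z+y|\ge r(A)$.

The function $R$ is nondecreasing, and it is concave along nonnegative directions. Since $T_i(s)<1-\varepsilon$ on $A$,

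$$(1-\gamma)|z+y|\le R(z+y)\le R((a+y)\wedge\mathbf 1)\le|z|+(1-\varepsilon)|y|.$$

Thus $\varepsilon|y|\le\gamma|z+y|$, which gives $|z|\ge(1-\varepsilon)|z+y|\ge(1-\varepsilon)r(A)$. Integrating over $s$ yields $\mathrm{Rev}\ge(1-\varepsilon)h(c)$. Finally let $\varepsilon\downarrow\sqrt\gamma$. $\blacksquare$

## 7 Conclusion

For independent values with $\rho$-decreasing densities, first-price equilibria on a matroid are nearly stable in hindsight exactly when the ex-ante relaxation is nearly tight. This one condition covers the effects of supply, tails, participation and asymmetry. A seller can check it by solving a convex program and estimating the optimal welfare, without computing an equilibrium.

## References

- [A14] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 2014.
- [BDS22] J. Brustle, P. Dütting, B. Sivan. Price manipulability in first-price auctions. *WWW*, 2022.
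- [CCPV11] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- [CSZ24] C. Chekuri, J. Song, W. Zhang. Contention resolution for the $\ell$-fold union of a matroid via the correlation gap. *SOSA*, 2024.
- [EO07] B. Edelman, M. Ostrovsky. Strategic bidder behavior in sponsored search auctions. *Decision Support Systems*, 2007.
- [ER60] P. Erdős, A. Rényi. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.
- [EW89] R. Engelbrecht-Wiggans. The effect of regret on optimal bidding in auctions. *Management Science*, 1989.
- [HHT14] J. Hartline, D. Hoy, S. Taggart. Price of anarchy for auction revenue. *EC*, 2014.
- [HSV26] J. Hartline, A. Shah, M. vonAllmen. Robust analysis of first-price auctions with large supply. arXiv:2611.10294, 2026.
- [JL23] Y. Jin, P. Lu. First price auction is $1-1/e^2$ efficient. *J. ACM*, 2023.
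- [K04] E. Kalai. Large robust games. *Econometrica*, 2004.
- [LSZ19] R. Lavi, O. Sattath, A. Zohar. Redesigning Bitcoin's fee market. *WWW*, 2019.
- [MW85] P. Milgrom, R. Weber. Distributional strategies for games with incomplete information. *Math. Oper. Res.*, 1985.
- [S99] J. Swinkels. Asymptotic efficiency for discriminatory private value auctions. *Rev. Econ. Stud.*, 1999.
- [S01] J. Swinkels. Efficiency of large private value auctions. *Econometrica*, 2001.
- [ST13] V. Syrgkanis, É. Tardos. Composable and efficient mechanisms. *STOC*, 2013.
- [Y11] Q. Yan. Mechanism design via correlation gap. *SODA*, 2011.

## A Appendix: Existence of equilibrium

We include the standard discretization argument, adapted to matroids.

**Lemma A.1.** *If the values have finite means and no atoms on $(0,\infty)$, an equilibrium without overbidding exists under every tie-breaking rule.*

*Proof.* Restrict bids to $\{0,1/L,\dots,L\}$, break ties in a fixed order, and give payoff $-1$ to any bid above the value. Dividing payoffs by $1+v_i$ makes them bounded without changing best responses. A game with finitely many actions, independent types and bounded payoffs has an equilibrium [MW85]. In this equilibrium nobody overbids.

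As $L\to\infty$, the joint laws of the present set, $v$, $b$ and $G$ are tight. Pass to a weak limit. The pairs $(v_i,b_i)$ remain independent, $b\le v$, and $G$ remains a maximum-bid basis of the present bidders. Define $t_i$, $T_i$ and $u_i$ from the limit.

Thresholds are continuous in the bids. So for $s<v$, the first grid bid at or above $s$ earns at least $(v-s)\Pr[t_i<s]-o(1)$. The supremum over $s$ of $(v-s)\Pr[t_i<s]$ is $u_i(v)$. Fatou's lemma and uniform integrability give

$$\mathbb E[(v_i-b_i)\mathbf 1\{i\in G\}]\ge\mathbb E\,u_i(v_i)\ge\mathbb E[(v_i-b_i)\mathbf 1\{t_i\le b_i\}].$$

Winning implies $t_i\le b_i$, so equality holds throughout. The event $t_i=b_i=v_i>0$ has probability zero. Hence $G$ almost surely contains every present bidder with $t_i\le b_i$.

Every maximum-bid basis consists of such bidders, so $G$ is the only one and tie-breaking does not affect the outcome. Each bidder obtains $\mathbb E\,u_i(v_i)$, which no deviation can exceed. $\blacksquare$
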